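# Online Adversarial MDPs with Off-Policy Feedback and Unknown Transitions: A Reduction to Offline Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in Markov decision processes whose rewards are chosen by an *adaptive adversary* and observed only along the trajectories of a fixed *colleague*. We allow arbitrary state and action spaces, unknown transitions, and a colleague's policy that is neither known nor modeled. Our main result is a black-box reduction from this problem to *pessimistic offline policy evaluation*. Against every comparator in a finite policy class, the regret is bounded by the evaluator's error on that comparator plus a modulus of continuity of the reward class. Under Bellman completeness, or with a realizable class of transition models, this gives regret of order $\sqrt{\mathcal C T}$, where $\mathcal C$ measures the coverage of the comparator alone. We then show that both terms are already needed to compare a policy with a known baseline under stochastic rewards from the convex hull of the class. Hence, for finite reward classes and *every* family of environments, any rate $T^\alpha$ with $\alpha\ge 1/2$ for that stochastic problem carries over to adversarial rewards. Finally, we show that the price of not knowing the colleague is governed by the fat-shattering dimension of the reward class.

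## 1 Introduction

Reinforcement learning (RL) usually assumes that the task stays the same while the agent learns. *Adversarial* Markov decision processes (MDPs, Even-Dar et al., 2009; Zimin and Neu, 2013) drop this assumption for the rewards, which may change arbitrarily between episodes while the dynamics stay fixed.

Under *off-policy* feedback, the learner does not see the outcome of its own decisions. It only watches a colleague, who follows a fixed policy in the same environment. The learner can then compete only with policies that the colleague covers, and its regret should not depend on how poorly the other policies are covered.

For *stochastic* rewards this is offline RL, which has a general theory. Pessimistic algorithms compete with every covered policy in finite MDPs (Rashidinejad et al., 2021), in linear MDPs (Jin et al., 2021), and with general classes of value functions or models (Xie et al., 2021; Uehara and Sun, 2022). They need neither the transitions nor the colleague's policy, because they fit one reward or value function to all the data.

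That approach is unavailable against an adversary, since each reward function is seen on a single trajectory. Existing methods use importance weights instead. Gabbianelli et al. (2023) treat multi-armed bandits, and linear contextual bandits with a known feature covariance. Anonymous (2023) and Bacchiocchi et al. (2024) treat finite MDPs, estimating the colleague's occupancy measure by counting visits. The former assumes known transitions and asks whether pessimism is enough without them. In a large state space the difficulty is twofold: the numerator of an importance weight depends on the unknown dynamics, and its denominator cannot be estimated by counting. This leads to the following question.

*Do the guarantees of offline RL survive adversarial rewards, without further assumptions on the dynamics or on the colleague?*

**Original contributions.** We give a positive answer.

1. *A reduction* (Theorem 4.1). Any pessimistic offline evaluator yields an algorithm for adversarial rewards. Its regret bound holds with high probability for all comparators at once, and it need not know their coverage. Known evaluators then give $\sqrt{\mathcal C T}$ regret with general function approximation, and also in finite MDPs with unknown transitions (Corollary 4.2). To our knowledge, these are the first guarantees for this problem with general function approximation and an unmodeled colleague.
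2. *A converse* (Theorem 5.1). A learner that can compare a policy with a known baseline under stochastic rewards already controls both terms of our bound. Its rate therefore transfers to adversarial rewards, whatever structural assumption it relies on.
3. *The price of an unknown colleague* (Theorem 5.2 and Corollary 5.3). With two policies and known transitions, a known colleague allows $\sqrt T$ regret for arbitrary rewards. With an unknown one, sublinear regret is possible exactly when the reward class has finite fat-shattering dimension at every scale. Our dependence on the reward class is tight up to logarithms, both for worst-case finite classes and for polynomial growth with exponent above two.

The main tool is a way to learn importance weights without estimating a density ratio (Theorem 3.1). The learned weights may be far from the true ratio. Still, on a fresh trajectory they are nearly unbiased for all admissible rewards simultaneously, and they come with a computable bound on their bias and variance.

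**Paper structure.** Section 2 introduces the setting. Section 3 constructs the weights, and Section 4 gives the online algorithm and its regret. Section 5 contains the converse and the lower bounds, and Section 6 concludes. Related work and all proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Adversarial Markov Decision Processes

We consider a loop-free episodic MDP with state space $X$, split into layers $X_0=\{x_0\},X_1,\dots,X_L$, action space $A$, and transition kernel $P$. The spaces may be infinite. Let $Z=(X\setminus X_L)\times A$, and write a trajectory as $\tau=(z_0,\dots,z_{L-1})$ with $z_k=(x_k,a_k)$.

The learner knows the number of episodes $T\ge3$, a finite policy class $\Pi$ with $|\Pi|\ge2$, and a reward class $\mathcal R\subseteq[0,1]^Z$. The adversary may use any function in $\mathcal K:=\mathrm{conv}(\mathcal R)$. The learner knows neither $P$ nor the colleague's policy $\pi_C$. We assume the usual measurability conditions for suprema over $\mathcal R$; countability suffices.

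**Algorithm 1** Learner-Environment Interaction

For $t=1,\dots,T$:

1. The adversary, who knows $P$, $\pi_C$ and the past, chooses $r_t\in\mathcal K$.
2. The learner chooses a mixture $\pi_t$ of policies in $\Pi$.
3. The colleague generates a trajectory $\tau_t=(z_{t,k})_{k<L}$ from $(P,\pi_C)$, independently of everything so far.
4. The learner observes $\tau_t$ and rewards $y_{t,k}\in[0,1]$. Given the past, $r_t$ and $\tau_t$, the mean of $y_{t,k}$ is $r_t(z_{t,k})$.

Noise-free feedback is a special case.

### 2.2 Occupancy Measures and Coverage

Let $q^\pi$ be the occupancy measure of $\pi$ on $Z$, which has total mass $L$, and let $V^\pi(r):=\int r\,dq^\pi$. For functions on $Z$, set

$$\langle f,g\rangle_\tau:=\sum_{k<L}f(z_k)g(z_k),\qquad \langle f,g\rangle:=\int fg\,dq^{\pi_C},$$

with norms $\|\cdot\|_\tau$ and $\|\cdot\|$. Thus $\langle f,g\rangle$ is the mean of $\langle f,g\rangle_\tau$ under the colleague. We measure coverage by the *modulus of continuity* (cf. Donoho, 1994)

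$$\omega_\pi(\epsilon):=\sup\{V^\pi(r)-V^\pi(r'):\ r,r'\in\mathcal K,\ \|r-r'\|\le\epsilon\}.$$

It satisfies

$$\omega_\pi(a\epsilon)\le a\,\omega_\pi(\epsilon)\ \text{ for }a\ge1,\qquad \omega_\pi(\epsilon)\le\epsilon\sqrt{\mathcal C(\pi)},\qquad\text{where }\ \mathcal C(\pi):=\Big\|\frac{dq^\pi}{dq^{\pi_C}}\Big\|^2. \tag{1}$$

For the first inequality, replace $r$ by $r'+(r-r')/a$. The second is Cauchy–Schwarz. We set $\mathcal C(\pi)=\infty$ if the density does not exist; the modulus can be small even then. In a finite MDP, $\mathcal C(\pi)$ is at most the dissimilarity $\mathcal D(\pi,\pi_C)=\sum_z q^\pi(z)/q^{\pi_C}(z)$ used by Anonymous (2023).

### 2.3 Cumulative Regret

**Definition 2.1** (Cumulative Regret). *The regret against a comparator $\pi^*$ is*

$$R_T(\pi^*):=\sum_{t=1}^T\big(V^{\pi^*}(r_t)-V^{\pi_t}(r_t)\big).$$

Throughout, $c$ denotes universal constants, and $\tilde{\mathcal O}$ hides factors polylogarithmic in $T$, $L$ and $1/\delta$.

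### 2.4 Offline Evaluators and Reward Complexity

**Definition 2.2** (Pessimistic Evaluator). *A pessimistic evaluator receives $n$ trajectories of the colleague, without rewards, and a confidence level $\delta$. It returns $\underline V:\Pi\times\mathcal R\to[0,L]$ such that, with probability at least $1-\delta$,*

$$0\le V^\pi(r)-\underline V(\pi,r)\le\varepsilon_\pi(n,\delta)\qquad\forall\pi\in\Pi,\ r\in\mathcal R. \tag{2}$$

The width $\varepsilon_\pi$ may depend on $(P,\pi_C)$, is unknown to the learner, and may be trivial for uncovered policies. For finite $\mathcal R$, any offline lower confidence bound for a single pair $(\pi,r)$ gives an evaluator: label the data with each $r$ in turn and take a union bound.

Let $\mathcal N(s)$ be a known nonincreasing bound on the following covering number: on any $2LT$ points of $Z$, some $\mathcal N(s)$ members of $\mathcal R$ approximate every member within $s$ at each point. Fix an integer $1\le J\le\lceil\log_4T\rceil$ and define the *effective dimension*

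$$d:=T4^{-J}+\max_{1\le j\le J}4^{-j}\ln\mathcal N(2^{-j}).$$

For finite $\mathcal R$, the largest $J$ gives $d\le1+\ln|\mathcal R|$.

A class *$\gamma$-shatters* a finite set if there is a function $f_0$ such that, for every sign pattern $\sigma$ on the set, some member $f$ has $\sigma(x)(f(x)-f_0(x))\ge\gamma$ at all its points. The largest size of such a set is $\mathrm{fat}_\gamma$. For $s\le 1/2$ one can take

$$\ln\mathcal N(s)\le c\,(1+\mathrm{fat}_{s/8}(\mathcal R))\ln^2(LT/s)$$

(Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Hence, if $\mathrm{fat}_\gamma(\mathcal R)=\mathcal O(\gamma^{-p})$, then $d=\tilde{\mathcal O}(1)$ for $p\le2$. For $p>2$, taking $2^J\approx T^{1/p}$ gives $d=\tilde{\mathcal O}(T^{1-2/p})$.

Finally, for $\delta\in(0,1)$ we set

$$\ell:=4\ln(2T/\delta),\qquad \iota:=\ell+\ln|\Pi|,\qquad \kappa:=LJ(d+\ell\iota),\qquad \zeta_n:=\sqrt{2000\,\kappa/n}.$$

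## 3 Importance Weights without the Colleague's Policy

Fix a reference reward $r_0\in\mathcal R$. For a policy $\pi$, we look for a function $w$ on $Z$ with $\langle w,r-r_0\rangle\approx V^\pi(r)-V^\pi(r_0)$. The adversary chooses $r_t$ after $w$ is determined, and $w$ is then applied to a new trajectory. The approximation must therefore hold for all $r$ at once and in the population. Balancing the training sample is not enough.

### 3.1 Algorithm

Algorithm 2 plays a repeated game on past trajectories. An auditor runs exponential weights over reward differences, looking for one on which the current weights fall short of the evaluator. The weight player responds with $\lambda$ times the auditor's mixture. Each round is scored on an unused trajectory, so that the outcome generalizes. To handle infinite classes, there is one auditor for each level of a chain of nets.

**Algorithm 2** BALANCE

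**Require:** policy $\pi$, scale $\lambda>0$, independent blocks $S$ and $S'=(\tau'_1,\dots,\tau'_n)$ of $n\le T$ trajectories each, evaluator output $\underline V$ computed from $S$.

1. Let $\mathrm{dist}_S(r,r')$ be the maximum of $|r-r'|$ over the points of $S$. Set $\mathcal R_0=\{r_0\}$. For $j\in[J]$, take a $2^{-j}$-net $\mathcal R_j\subseteq\mathcal R$ for $\mathrm{dist}_S$, of size at most $\mathcal N(2^{-j})$. Let $r^{(j)}$ be an element of $\mathcal R_j$ closest to $r$.
2. Let $E_j$ be the set of ordered pairs $e=(r,r')$ with one entry in $\mathcal R_j$, the other in $\mathcal R_{j-1}$, and $\mathrm{dist}_S(r,r')\le3\cdot2^{-j}$. Different levels are treated as disjoint. Set $s_j=7\cdot2^{-j}$ and $\beta_j=1/(6\lambda LJs_j^2)$. For $e\in E_j$, set
$$g_e=\mathrm{clip}_{[-s_j,s_j]}(r-r'),\qquad v_e=\underline V(\pi,r)-\underline V(\pi,r').$$
3. For $l=1,\dots,n$, compute the distributions $\rho_{l,j}$ on $E_j$, the function $w_l$ and the number $\bar v_l$:
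$$\rho_{l,j}(e)\propto\exp\Big(\beta_j\Big(l\,v_e-\sum_{l'<l}\langle w_{l'},g_e\rangle_{\tau'_{l'}}\Big)\Big),$$
$$w_l=\lambda\sum_{j}\sum_{e\in E_j}\rho_{l,j}(e)\,g_e,\qquad \bar v_l=\sum_{j}\sum_{e\in E_j}\rho_{l,j}(e)\,v_e.$$
4. Compute
$$\hat a=\frac1n\sum_l\Big(\bar v_l-\frac{\|w_l\|^2_{\tau'_l}}{2\lambda}\Big),\qquad \Delta=\sup_{r\in\mathcal R}\big|\underline V(\pi,r)-\underline V(\pi,r^{(J)})\big|.$$
5. Return $w=\frac1n\sum_lw_l$ and $b=\hat a+\Delta+17\lambda J^2\zeta_n^2$.

Since $\sum_js_j\le7$, we always have $|w_l|\le7\lambda$ and $|w|\le 7\lambda$.

### 3.2 Bias and Variance Guarantee

**Theorem 3.1.** *With probability at least $1-(2J+1)e^{-\iota}$, the following holds whenever (2) holds for $\pi$ with width $\varepsilon$. For all $r\in\mathcal K$,*

$$V^\pi(r)-\varepsilon-2b+\frac{\|w\|^2}{16\lambda}\ \le\ \underline V(\pi,r_0)-b+\langle w,r-r_0\rangle\ \le\ V^\pi(r)-\frac{\|w\|^2}{16\lambda}. \tag{3}$$

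*Moreover,*

$$b\le2J\big(\varepsilon+\omega_\pi(\zeta_n)\big)+\frac{\omega_\pi(\zeta_n)^2}{\lambda\zeta_n^2}+18\lambda J^2\zeta_n^2. \tag{4}$$

The right inequality in (3) says that the resulting estimator is pessimistic for every policy, covered or not, by a margin that pays for its own variance. The left inequality and (4) say that little is lost on a covered policy, provided that $\lambda\approx\omega_\pi(\zeta_n)/(J\zeta_n^2)$.

## 4 Pessimistic Algorithm with Unknown Policy and Transitions

### 4.1 Algorithm

The right scale depends on the unknown coverage. Algorithm 3 therefore treats each pair $i=(\pi,\lambda)$ as an expert with its own learning rate. Let $I=\lceil\log_2T\rceil$ and $m_0=2^{-I}$.

**Algorithm 3** Pessimistic Balanced Policy Search (P-BPS)

Play arbitrarily in episodes 1 and 2. For $n=1,2,4,\dots$ with $2n<T$, run the following epoch.

1. Let $S=(\tau_1,\dots,\tau_n)$ and $S'=(\tau_{n+1},\dots,\tau_{2n})$. Run the evaluator on $S$ at level $\delta/(2T)$.
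2. Let $\Lambda=\{L2^{-h}/(J\zeta_n^2):h=0,\dots,I\}$ and $\eta_\lambda=1/(64\lambda L\ell)$.
3. For each $i=(\pi,\lambda)\in\Pi\times\Lambda$, get $(w^i,b^i)$ from BALANCE and set $c^i=\underline V(\pi,r_0)-b^i$.
4. Initialize $\tilde p_{2n+1}(i)=m_0/|\Pi|$ and $m_{2n}(\lambda)=m_0$.
5. For $t=2n+1,\dots,\min\{4n,T\}$:
   - Set $p_t(i)=\tilde p_t(i)\,e^{\eta_\lambda(c^i-\nu_t)}$, where $\nu_t\in\mathbb R$ makes $p_t$ a probability vector. Play its marginal on $\Pi$.
   - Set $p_t(\lambda)=\sum_\pi p_t(\pi,\lambda)$ and $m_t(\lambda)=\max\{m_{t-1}(\lambda),p_t(\lambda)\}$.
   - Observe the colleague's episode and update
$$\xi_t^i=\sum_{k<L}w^i(z_{t,k})\big(y_{t,k}-r_0(z_{t,k})\big),\qquad \tilde p_{t+1}(i)=p_t(i)\,(1+\eta_\lambda\xi_t^i)\,\frac{m_{t-1}(\lambda)}{m_t(\lambda)}.$$

The last factor removes some weight from a scale whenever its total weight sets a new record. This creates a negative term in the regret, which cancels the random fluctuations caused by that scale. It is what allows a high-probability bound that depends only on the comparator's scale.

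### 4.2 Regret Upper Bound

**Theorem 4.1.** *For every pessimistic evaluator and every adaptive adversary, with probability at least $1-\delta$, Algorithm 3 satisfies, simultaneously for all $\pi^*\in\Pi$,*

$$R_T(\pi^*)\le cJ\Bigg(\sum_{n=1,2,4,\dots<T}n\,\varepsilon_{\pi^*}\Big(n,\frac{\delta}{2T}\Big)+T\,\omega_{\pi^*}\Big(\sqrt{\kappa/T}\Big)+L\Bigg).$$

The first term is the cost of the unknown dynamics, and it is a purely offline quantity. The second is the cost of the unknown rewards. By (1), it is at most $\sqrt{\kappa\,\mathcal C(\pi^*)T}$. Neither term involves the coverage of other policies, and the reduction pays nothing for the complexity of $\pi_C$.

**Corollary 4.2.** *With a suitable evaluator, the following bounds hold with probability at least $1-\delta$, for all $\pi^*\in\Pi$ and any unknown colleague.*

*(a) If $P$ is known, then*
$$R_T(\pi^*)\le\tilde{\mathcal O}\Big(\sqrt{L\,\mathcal C(\pi^*)\,T\,(d+\ln|\Pi|)}\Big).$$

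*(b) If $P$ lies in a known finite class $\mathcal P$, then*
$$R_T(\pi^*)\le\tilde{\mathcal O}\Big(\sqrt{L^3\,\mathcal C(\pi^*)\,T\,(d+\ln(|\mathcal P||\Pi|))}\Big).$$

*(c) Let $\mathcal R$ be finite. Suppose that known finite classes $\mathcal Q_k\subseteq[0,L]^{X_k\times A}$, with $\mathcal Q_L=\{0\}$, are Bellman complete: for all $\pi\in\Pi$, $r\in\mathcal R$ and $f\in\mathcal Q_{k+1}$, the function $z\mapsto r(z)+\mathbb E_{x'\sim P(\cdot|z),a'\sim\pi(\cdot|x')}f(x',a')$ lies in $\mathcal Q_k$. Then, with $|\mathcal Q|=\max_k|\mathcal Q_k|$,*
$$R_T(\pi^*)\le\tilde{\mathcal O}\Big(\sqrt{L^3\,\mathcal C(\pi^*)\,T\ln(|\mathcal Q||\mathcal R||\Pi|)}\Big).$$

*(d) In a finite MDP with unknown transitions and arbitrary rewards in $[0,1]$, every policy $\pi^*$ satisfies, up to logarithms in $|X||A|$,*
$$R_T(\pi^*)\le\tilde{\mathcal O}\Big(\sqrt{L^3|X||A|\,\mathcal D(\pi^*,\pi_C)\,T}\Big).$$

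Parts (b) and (c) are the adversarial counterparts of the offline guarantees of Uehara and Sun (2022) and Xie et al. (2021). Part (d) answers the question of Anonymous (2023), although we have not optimized its dependence on $|X|$ and $|A|$.

## 5 Limits of Off-Policy Learning

### 5.1 Adversarial vs. Stochastic Rewards

Consider the following stochastic *baseline problem*. For $n$ episodes, the learner mixes between one policy $\pi$ and a baseline that pays a known amount $v\in[0,L]$. The reward is a fixed unknown $r\in\mathcal K$, observed along the colleague's trajectories through independent Bernoulli draws.

Let $\mathcal M$ be any family of environments $M=(P,\pi_C)$. We call it *stochastically learnable at rate $\alpha$*, with constants $K_0<\infty$ and $K_M(\pi)\in[0,\infty]$, if for each $\pi\in\Pi$, $v$ and $n$ some algorithm has the following property. For all $M\in\mathcal M$ and $r\in\mathcal K$, with probability at least $3/4$, its regret is at most $K_0n^\alpha$ against the baseline and at most $K_M(\pi)n^\alpha$ against $\pi$.

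**Theorem 5.1.** *Let $\mathcal R\subseteq[1/4,3/4]^Z$ be finite, and let $\mathcal M$ be stochastically learnable at rate $\alpha\in[1/2,1)$. Write $\bar K(\pi)=K_0+K_M(\pi)+L$. Then there is an evaluator such that, in every $M\in\mathcal M$ and for every $\pi\in\Pi$:*

*(a) $\omega_\pi\big(1/(4\sqrt n)\big)\le2\big(K_0+K_M(\pi)\big)n^{\alpha-1}$;*

*(b) $\varepsilon_\pi(n,\delta)\le c\,\bar K(\pi)\big(\ln(2n|\Pi||\mathcal R|/\delta)/n\big)^{1-\alpha}$.*

*Consequently, against every adaptive adversary, with probability at least $1-\delta$, Algorithm 3 attains*

$$R_T(\pi^*)\le\tilde{\mathcal O}\Big(\sqrt{L\ln(|\Pi||\mathcal R|)}\ \bar K(\pi^*)\,T^\alpha\Big)\qquad\forall\pi^*\in\Pi.$$

Parts (a) and (b) show that neither term of Theorem 4.1 can be avoided. In particular, pessimistic evaluation is necessary as well as sufficient. Theorem 4.1 still holds when the baseline is added to $\Pi$, since its proof only uses that each value is an affine map from $\mathcal K$ to $[0,L]$. With a baseline, the stochastic and adversarial problems thus admit the same rates, up to the displayed factor.

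**Remark.** The convex hull is essential. Take $L=1$, two actions, a colleague who always plays the first, and $\mathcal R=\{(\frac14,\frac34),(\frac34,\frac34),(\frac12,\frac14)\}$. A fixed $r\in\mathcal R$ is identified by its first coordinate. However, an adversary who draws uniformly from the first two functions cannot be told apart from the third, and the best action differs in the two cases.

### 5.2 The Price of an Unknown Colleague

Let $\mathcal F$ be a class of $[0,1]$-valued functions on a set of contexts. A *contextual problem on $\mathcal F$* has $L=2$ and is defined as follows.

- The first step offers no choice, pays nothing, and leads to a context $x$ drawn from a known, finitely supported distribution.
- Action 1 then pays $f(x)$, where the adversary picks $f\in\mathcal F$. Actions 2 and 3 pay a known amount $f_0(x)$.
- The comparators $\pi^1$ and $\pi^2$ always play action 1 and action 2, respectively.

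A colleague has *coverage $C$* if it plays each of actions 1 and 2 with probability at least $1/C$ in every context. In that case $\mathcal C(\pi^1),\mathcal C(\pi^2)\le1+C$. If the colleague is known, exponential weights on importance-weighted losses has expected regret $\mathcal O(\sqrt{CT})$ for every $\mathcal F$.

**Theorem 5.2.** *Let $k\ge2$ be an integer and $C\ge2k^2$. Suppose that $\mathrm{conv}(\mathcal F)$ $\gamma$-shatters $N\ge72k^2T^{1+1/k}/C$ points. Then there is a contextual problem on $\mathcal F$ with the following property. For every learner, even one that may play arbitrary policies, some colleague with coverage $C$ and some i.i.d. adversary force*

$$\max_{i\in\{1,2\}}\mathbb E\,R_T(\pi^i)\ge\gamma T/36.$$

Let $\mathrm{Reg}(\mathcal F,C,T)$ be the minimax expected regret with an unknown colleague of coverage $C$, for the worst contextual problem on $\mathcal F$.

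**Corollary 5.3.**

*(a) For fixed $C\ge8$, $\mathrm{Reg}(\mathcal F,C,T)=o(T)$ if and only if $\mathrm{fat}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$.*

*(b) If $\mathrm{fat}_\gamma(\mathcal F)=\Theta(\gamma^{-p})$ as $\gamma\to0$, with $p>2$, and $C=2\lceil\ln T\rceil^2$, then $\mathrm{Reg}(\mathcal F,C,T)=\tilde\Theta(T^{1-1/p})$.*

*(c) If $2\lceil\ln T\rceil^2\le C\le T$ and $m\le T/C$ is a positive integer, then some $\mathcal F$ with $\ln|\mathcal F|=\tilde\Theta(m)$ has $\mathrm{Reg}(\mathcal F,C,T)=\tilde\Theta\big(\sqrt{CT\ln|\mathcal F|}\big)$.*

In the bounds of Anonymous (2023), not knowing the colleague costs a logarithmic factor. In large state spaces it can cost the full complexity of the reward class, and Theorem 4.1 shows that it costs no more.

## 6 Conclusions and Future Works

We reduced adversarial learning with off-policy feedback to pessimistic offline evaluation. The reduction needs no model of the colleague and is independent of the structure used to handle the dynamics. Both of its error terms are necessary in the presence of a baseline.

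Several questions remain open. Algorithm 3 enumerates $\Pi$ and nets of $\mathcal R$, and an oracle-efficient version would be valuable. We have not determined the optimal dependence on $L$, nor on the coverage when $p>2$. Finally, we do not know whether Theorem 5.1 holds for stochastic learners that cannot be run against a baseline.

## A Related Work

**Online Learning with Off-Policy Feedback.** The closest works are Gabbianelli et al. (2023), Anonymous (2023) and Bacchiocchi et al. (2024). The setting is theirs, as is the idea of cancelling the learner's variance by a pessimistic bias. Without tuning to the comparator, the bounds of the first two are linear in the dissimilarity. *Hybrid reinforcement learning in adversarial Markov decision processes* (2026) obtains coverage-dependent bounds with unknown transitions, in a setting where the learner also receives on-policy feedback.

**Online Learning in MDPs.** Near-optimal on-policy bounds are now available for finite MDPs with unknown transitions (Li and Tsuchiya, 2026; Zhang, 2026). Foster et al. (2022) showed that adversarial decision making is governed by the convex hull of the model class. Liu et al. (2025a,b) extend this theory to fixed transitions with adversarial rewards. Their model-free bandit results are on-policy and assume linear rewards with known features. Algorithm 3 combines the Prod update (Cesa-Bianchi et al., 2007) with multi-scale learning rates (Bubeck et al., 2017; Chen et al., 2021). Its record-based correction plays the role of the increasing learning rates of Agarwal et al. (2017) and Lee et al. (2020).

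**Balancing Weights.** Weights that balance a function class without a propensity model are standard in causal inference (Kallus, 2018; Hirshberg and Wager, 2021), and Li and Jiang (2026) use moment matching for evaluation in MDPs. These methods reweight a sample whose points share one reward function. Riesz regression (Chernozhukov et al., 2022) does return a function, but its analysis assumes that the true representer can be approximated. That optimal weights are shaped like a member of the outcome class is known from duality (Donoho, 1994; Bruns-Smith and Feller, 2022). Playing a no-regret auditor against a best response is familiar from multicalibration (Haghtalab et al., 2023). Theorem 3.1 combines these ideas to obtain uniform population balance, with a certificate that remains valid without coverage.

**Lower Bounds.** Robins and Ritov (1997) showed that unknown propensities can make estimation impossible. Our moment-matching argument follows Ma et al. (2021) and Zeng et al. (2024). Mou et al. (2022) use fat-shattering in lower bounds for off-policy estimation with a known behavior policy.

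## B Importance Weights

In this appendix, $\zeta=\zeta_n$. We use repeatedly that $LJ(d+\iota)\le\kappa$ and $\iota\ge2$.

### B.1 Auxiliary Lemmas

**Lemma B.1** (Delyon, 2009). *Let $(Y_l)_{l\le n}$ be bounded and adapted, let $\mathbb E_l$ denote expectation given the past before step $l$, and let $\beta,u>0$. With probability at least $1-e^{-u}$,*

$$\sum_l(Y_l-\mathbb E_lY_l)\le\frac\beta3\sum_l\big(Y_l^2+\mathbb E_lY_l^2\big)+\frac u\beta.$$

*Proof.* The function $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. Hence $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$, and

$$\mathbb E_l\,e^{\beta Y_l-\beta^2Y_l^2/6}\le\exp\big(\beta\,\mathbb E_lY_l+\beta^2\,\mathbb E_lY_l^2/3\big).$$

Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma B.2.** *With probability at least $1-Je^{-\iota}$ over $S$, we have $\|g_e-(r-r')\|\le\zeta$ for every $j$ and $e=(r,r')\in E_j$, and $\|r-r^{(J)}\|\le\zeta$ for every $r\in\mathcal R$.*

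*Proof.* For a pair $(r,r')$, let $U$ be the maximum of $|r-r'|$ on a fresh trajectory. Set $\alpha_j=8(\ln\mathcal N(2^{-j})+\iota)/n$. We claim that for each $j$, except with probability $e^{-\iota}$,

$$\mathrm{dist}_S(r,r')\le3\cdot2^{-j}\ \Longrightarrow\ \mathbb P(U>s_j)\le\alpha_j\qquad\text{for all }r,r'\in\mathcal R. \tag{5}$$

We use double sampling. Write $s=2^{-j}$, suppose that a pair violates (5), and draw $n$ ghost trajectories. Since $\alpha_jn\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\alpha_jn/2$ of them have $U>7s$.

Take an $s$-net on the unordered double sample, and replace $r,r'$ by their approximations. These differ by at most $5s$ on all of $S$, and by more than $5s$ somewhere on each of those ghost trajectories. Now swap the $l$-th real and ghost trajectories independently with probability $1/2$. For a fixed pair from the net, the event just described has probability at most $2^{-\alpha_jn/2}$. So (5) fails with probability at most $2\mathcal N(s)^2\,2^{-\alpha_jn/2}\le e^{-\iota}$.

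Assume (5) for all $j$. A pair that satisfies its premise at level $j$ also does so at each level $j'\le j$. Since $U\le s_0=7$,

$$\mathbb E\big[U^2\,\mathbb 1\{U>s_j\}\big]\le\sum_{j'=1}^js_{j'-1}^2\,\alpha_{j'}=196\sum_{j'=1}^j4^{-j'}\alpha_{j'}\le\frac{1568\,J(d+\iota)}{n}.$$

Multiplying by $L$ gives $\|g_e-(r-r')\|^2\le1568\kappa/n$. For the pair $(r,r^{(J)})$ we get $\|r-r^{(J)}\|^2\le Ls_J^2+1568\kappa/n\le1617\kappa/n$, because $4^{-J}\le d/T\le d/n$. ∎

### B.2 Proof of Theorem 3.1

Condition on $S$ and $\underline V$, and assume the conclusion of Lemma B.2. Define

$$Y_l(e)=\langle w_l,g_e\rangle_{\tau'_l},\qquad \hat Q=\sum_l\|w_l\|^2_{\tau'_l},\qquad Q=\sum_l\|w_l\|^2.$$

The function $w_l$ is determined before $\tau'_l$ is drawn, so $\mathbb E_lY_l(e)=\langle w_l,g_e\rangle$. By Cauchy–Schwarz,

$$Y_l(e)^2\le Ls_j^2\,\|w_l\|^2_{\tau'_l}\qquad\text{for }e\in E_j. \tag{6}$$

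**Step 1: the auditor's regret.** Fix $j$, and let

$$W_l=\sum_{e\in E_j}\exp\Big(\beta_j\sum_{l'\le l}(v_e-Y_{l'}(e))\Big).$$

Let $W'_l$ be the normalizer of $\rho_{l,j}$, and write $\mathbb E_\rho$ for an average over $e\sim\rho_{l,j}$. Jensen's inequality gives

$$W_{l-1}/W'_l=\mathbb E_\rho\, e^{-\beta_jv_e}\ge e^{-\beta_j\mathbb E_\rho v_e}.$$

Hoeffding's lemma and (6) give

$$W_l/W'_l=\mathbb E_\rho\, e^{-\beta_jY_l(e)}\le\exp\big(-\beta_j\mathbb E_\rho Y_l(e)+\beta_j^2Ls_j^2\|w_l\|^2_{\tau'_l}/2\big).$$

Divide, take logarithms and telescope. Since $\beta_jLs_j^2=1/(6\lambda J)$, every $e\in E_j$ satisfies

$$\sum_l\big(v_e-Y_l(e)\big)\le\sum_l\sum_{e'\in E_j}\rho_{l,j}(e')\big(v_{e'}-Y_l(e')\big)+\frac{\hat Q}{12\lambda J}+\frac{\ln|E_j|}{\beta_j}. \tag{7}$$

**Step 2: passing to the population.** Apply Lemma B.1 with (6) and a union bound. Except with probability $Je^{-\iota}$, all $j$ and $e\in E_j$ satisfy

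$$\sum_lY_l(e)-n\langle w,g_e\rangle\le\frac{\hat Q+Q}{18\lambda J}+\frac{\ln|E_j|+\iota}{\beta_j}. \tag{8}$$

Next apply Lemma B.1 to $-\|w_l\|^2_{\tau'_l}\in[-49\lambda^2L,0]$, with $\beta=1/(49\lambda^2L)$. Except with probability $e^{-\iota}$, we get $Q-\hat Q\le(Q+\hat Q)/3+49\lambda^2L\iota$. Thus

$$Q\le2\hat Q+74\lambda^2L\iota. \tag{9}$$

Choose any $e_j\in E_j$ for each $j$, add (7) and (8), and sum over $j$. By the definition of $w_l$,

$$\sum_j\sum_{e\in E_j}\rho_{l,j}(e)\,Y_l(e)=\|w_l\|^2_{\tau'_l}/\lambda.$$

Also $|E_j|\le2\mathcal N(2^{-j})^2$, so $4^{-j}(2\ln|E_j|+\iota)\le4(d+\iota)$. Hence $\sum_j(2\ln|E_j|+\iota)/\beta_j\le1176\lambda J\kappa$, and

$$n\sum_j\big(v_{e_j}-\langle w,g_{e_j}\rangle\big)\le\sum_l\bar v_l-\frac{31\hat Q}{36\lambda}+\frac{Q}{18\lambda}+1176\lambda J\kappa.$$

Add the inequality $n\|w\|^2/(8\lambda)\le Q/(8\lambda)$, which holds by convexity. By (9), the terms in $Q$ total $13Q/(72\lambda)\le13\hat Q/(36\lambda)+14\lambda L\iota$. The coefficient of $\hat Q$ becomes $-1/(2\lambda)$. Dividing by $n$,

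$$\sum_j\big(v_{e_j}-\langle w,g_{e_j}\rangle\big)+\frac{\|w\|^2}{8\lambda}\le\hat a+\lambda J^2\zeta^2. \tag{10}$$

**Step 3: proof of (3).** Fix $r\in\mathcal R$ and take $e_j=(r^{(j)},r^{(j-1)})\in E_j$. Then $\sum_jv_{e_j}$ is within $\Delta$ of $\underline V(\pi,r)-\underline V(\pi,r_0)$. By Lemma B.2, $\|r-r_0-\sum_jg_{e_j}\|\le2J\zeta$. Moreover,

$$2J\zeta\|w\|\le\frac{\|w\|^2}{16\lambda}+16\lambda J^2\zeta^2.$$

Reversing a pair changes the signs of $g_e$ and $v_e$. Applying (10) to the chain and to its reverse therefore gives

$$\big|\underline V(\pi,r)-\underline V(\pi,r_0)-\langle w,r-r_0\rangle\big|\le b-\frac{\|w\|^2}{16\lambda}.$$

Together with (2), this proves (3) for $r\in\mathcal R$. All three members of (3) are affine in $r$, so it extends to $\mathcal K$.

**Step 4: proof of (4).** Fix $l$. Draw $j$ uniformly from $[J]$ and then $e\sim\rho_{l,j}$. Let $\bar r,\bar r'\in\mathcal K$ be the means of the two entries of $e$. By (2) and Lemma B.2,

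$$\bar v_l\le J\big(V^\pi(\bar r)-V^\pi(\bar r')+\varepsilon\big),\qquad \|\bar r-\bar r'\|\le\zeta+\frac{\|w_l\|}{\lambda J}.$$

Write $\omega=\omega_\pi(\zeta)$. By (1),

$$\bar v_l-\frac{\|w_l\|^2}{4\lambda}\le J(\varepsilon+\omega)+\frac{\omega\|w_l\|}{\lambda\zeta}-\frac{\|w_l\|^2}{4\lambda}\le J(\varepsilon+\omega)+\frac{\omega^2}{\lambda\zeta^2}.$$

By (9), $\hat a$ exceeds the average of the left side by at most $19\lambda L\iota/n\le\lambda J^2\zeta^2$. Finally, (2) and Lemma B.2 give $\Delta\le\varepsilon+\omega$. Adding up proves (4). The total failure probability is at most $(2J+1)e^{-\iota}$. ∎

## C Pessimistic Algorithm

### C.1 Regret Decomposition

Fix an epoch and an expert $i^*=(\pi^*,\lambda^*)$, and mark its quantities by a star. Sums over $t$ range over the epoch, which has at most $2n$ episodes. Let $\varepsilon=\varepsilon_{\pi^*}(n,\delta/(2T))$. We assume that (2) holds, and that (3) and (4) hold for every expert. These events are determined before the epoch starts.

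Let $\mathbb E_t$ denote expectation given the past and $r_t$. For $i=(\pi,\lambda)$,

$$\mathbb E_t\xi_t^i=\langle w^i,r_t-r_0\rangle,\qquad \mathbb E_t(\xi_t^i)^2\le L\|w^i\|^2,\qquad |\xi_t^i|\le7\lambda L. \tag{11}$$

In particular $|\eta_\lambda\xi_t^i|\le1/2$, so all weights stay positive. With $G_t=c^*+\ln(1+\eta^*\xi_t^*)/\eta^*$, the regret in the epoch equals

$$\underbrace{\sum_t\big(V^{\pi^*}(r_t)-G_t\big)}_{①}+\underbrace{\sum_t\Big(G_t-\sum_ip_t(i)(c^i+\xi_t^i)\Big)}_{②}+\underbrace{\sum_t\sum_{i=(\pi,\lambda)}p_t(i)\big(c^i+\xi_t^i-V^\pi(r_t)\big)}_{③}.$$

Let $\bar m(\lambda)\in[m_0,1]$ be the final value of $m_t(\lambda)$ in the epoch.

**Lemma C.1** (Bound on ①). *With probability at least $1-e^{-\iota}$, we have $①\le2n(\varepsilon+2b^*)+\iota/\eta^*$.*

*Proof.* For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Therefore the running product of the factors

$$\frac{\exp\big(\eta^*\mathbb E_t\xi_t^*-2(\eta^*)^2\,\mathbb E_t(\xi_t^*)^2\big)}{1+\eta^*\xi_t^*}$$

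is a supermartingale. Markov's inequality, (11) and $2\eta^*L\le1/(16\lambda^*)$ give

$$\sum_tG_t\ge\sum_t\Big(c^*+\langle w^*,r_t-r_0\rangle-\frac{\|w^*\|^2}{16\lambda^*}\Big)-\frac{\iota}{\eta^*}.$$

Conclude by the left inequality in (3), noting that (3) also implies $\varepsilon+2b^*\ge0$. ∎

**Lemma C.2** (Bound on ②). *We always have $②\le\iota/\eta^*-\sum_\lambda\bar m(\lambda)/(2\eta_\lambda)$.*

*Proof.* For a positive vector $p$, define

$$\Phi(p)=\sum_{i=(\pi,\lambda)}\frac{p(i)}{\eta_\lambda}-\frac{\ln p(i^*)}{\eta^*}.$$

This is nonnegative, since $x\ge\ln x$. The scales form a geometric sequence and $m_0=\min\Lambda/\max\Lambda$, so $m_0\sum_\lambda1/\eta_\lambda\le2/\eta^*$. The initial potential is thus at most $(2+\ln(|\Pi|/m_0))/\eta^*$.

For the normalization step, $1-e^{-x}\le x$ gives

$$\Phi(p_t)-\Phi(\tilde p_t)=\sum_i\frac{p_t(i)\big(1-e^{-\eta_\lambda(c^i-\nu_t)}\big)}{\eta_\lambda}-(c^*-\nu_t)\le\sum_ip_t(i)c^i-c^*.$$

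For the update, observe that $m_t(\lambda)>m_{t-1}(\lambda)$ implies $p_t(\lambda)=m_t(\lambda)$. Since $1+\eta_\lambda\xi_t^i\ge1/2$, the last factor of the update removes mass at least $(m_t(\lambda)-m_{t-1}(\lambda))/2$ from scale $\lambda$. Hence

$$\Phi(\tilde p_{t+1})-\Phi(p_t)\le\sum_ip_t(i)\xi_t^i-\frac{\ln(1+\eta^*\xi_t^*)}{\eta^*}-\sum_\lambda\frac{m_t(\lambda)-m_{t-1}(\lambda)}{2\eta_\lambda}+\frac1{\eta^*}\ln\frac{m_t(\lambda^*)}{m_{t-1}(\lambda^*)}.$$

Summing over $t$ and using $\Phi\ge0$,

$$②\le\frac{3+\ln|\Pi|+2\ln(1/m_0)}{\eta^*}-\sum_\lambda\frac{\bar m(\lambda)}{2\eta_\lambda}.$$

The numerator is at most $\iota$, because $1/m_0\le2T$ and $T\ge3$. ∎

**Lemma C.3** (Bound on ③). *With probability at least $1-(I+1)^2e^{-\ell}$, we have $③\le\sum_\lambda\bar m(\lambda)/(2\eta_\lambda)$.*

*Proof.* Fix $\lambda$ and $\mu\in\{1,1/2,\dots,m_0\}$. Define

$$Y_t=\mathbb 1\{p_t(\lambda)\le\mu\}\sum_\pi p_t(\pi,\lambda)\,\xi_t^{(\pi,\lambda)},\qquad \beta=\frac1{16\lambda L\mu}.$$

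By (11) and Cauchy–Schwarz, $|\beta Y_t|\le1$ and $\mathbb E_tY_t^2\le\mu L\sum_\pi p_t(\pi,\lambda)\|w^{(\pi,\lambda)}\|^2$. Use $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality. Except with probability $e^{-\ell}$,

$$\sum_t(Y_t-\mathbb E_tY_t)\le\sum_t\sum_\pi p_t(\pi,\lambda)\frac{\|w^{(\pi,\lambda)}\|^2}{16\lambda}+16\lambda L\ell\mu.$$

Take a union bound over $(\lambda,\mu)$. For each $\lambda$, choose $\mu\in[\bar m(\lambda),2\bar m(\lambda))$. Then all indicators equal one, and the last term is at most $\bar m(\lambda)/(2\eta_\lambda)$. The right inequality in (3) says that

$$c^i+\mathbb E_t\xi_t^i+\frac{\|w^i\|^2}{16\lambda}\le V^\pi(r_t).$$

Summing over $\lambda$ completes the proof. ∎

### C.2 Proof of Theorem 4.1

There are at most $T$ epochs. Also $I+1\le T$, $2J+2\le2T$ and $|\Pi|e^{-\iota}=e^{-\ell}$. Hence (2), Theorem 3.1 and Lemmas C.1 and C.3 hold for all epochs and experts, except with probability $\delta/2+3T^3e^{-\ell}\le\delta$.

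On this event, the regret against $\pi^*$ in an epoch is at most $2n(\varepsilon+2b^*)+2\iota/\eta^*$ for every $\lambda^*\in\Lambda$. Let $\theta$ be the smallest of the numbers $L2^{-h}$, $0\le h\le I$, that is at least $\omega_{\pi^*}(\zeta_n)$. It exists because $\omega_{\pi^*}\le L$, and it satisfies $\theta\le2\omega_{\pi^*}(\zeta_n)+L/T$.

Take $\lambda^*=\theta/(J\zeta_n^2)$. Then (4) gives $b^*\le2J\varepsilon+21J\theta$, and $2\iota/\eta^*=128\lambda^*L\ell\iota\le n\theta$. The epoch therefore contributes at most $10Jn\varepsilon+85Jn\theta$. By (1),

$$n\,\omega_{\pi^*}(\zeta_n)\le\sqrt{2000\,nT}\ \omega_{\pi^*}\big(\sqrt{\kappa/T}\big).$$

Sum the geometric series over $n$, and add $2L$ for the first two episodes. ∎

### C.3 Proof of Corollary 4.2

By Theorem 4.1 and (1), it suffices to exhibit evaluators. The constructions are standard, and we include them for completeness.

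**(a)** Take $\underline V(\pi,r)=V^\pi(r)$, which has width zero.

**(b)** We follow Uehara and Sun (2022). Let $\beta=\ln(2L|\mathcal P|/\delta)$. Keep the kernels whose log-likelihood is within $\beta$ of the maximum in every layer $k\le L-2$. Let $\underline V(\pi,r)$ be the smallest value under a kept kernel.

Fix $P'$ and $k$. Let $B$ be the likelihood ratio of $P'$ to $P$ in that layer, and let $h^2=\mathbb E\big[1-\int\sqrt{dP(\cdot|z_k)\,dP'(\cdot|z_k)}\big]$ under the colleague. Then $\mathbb EB\le1$ and $\mathbb E\sqrt B\le e^{-nh^2}$. By Markov's inequality, with probability at least $1-\delta$, all $P'$ and $k$ satisfy $\ln B\le\beta$ and $\frac12\ln B\le\beta-nh^2$.

So $P$ is kept. Every kept kernel has $\ln B\ge-\beta$, hence a mean squared total variation error of at most $2h^2\le3\beta/n$ in each layer. The simulation lemma bounds the value error by $L$ times the integral of the total variation error against $q^\pi$. Cauchy–Schwarz gives the width $L\sqrt{3L\,\mathcal C(\pi)\beta/n}$.

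**(c)** We follow Xie et al. (2021). Fix $(\pi,r)$, let $\mathcal Tf$ be the backup in the statement, and write $f(x,\pi)=\mathbb E_{a\sim\pi(\cdot|x)}f(x,a)$. Let $\mathcal L_k(g,f)$ be the sample mean of $(g(z_k)-r(z_k)-f(x_{k+1},\pi))^2$.

The excess loss of $g$ over $\mathcal Tf$ has mean $\|g-\mathcal Tf\|^2$, with the norm restricted to layer $k$. It is bounded by $4L^2$, and its variance is at most $16L^2$ times its mean. Set $\beta=cL^2\ln(L|\mathcal Q||\mathcal R||\Pi|/\delta)/n$. By Bernstein's inequality, with probability at least $1-\delta$,

$$\mathcal L_k(g,f)-\mathcal L_k(\mathcal Tf,f)\ge\tfrac12\|g-\mathcal Tf\|^2-\beta$$

for all $k$, $\pi$, $r$, $g\in\mathcal Q_k$ and $f\in\mathcal Q_{k+1}$.

Keep the sequences $(f_k)$ with $\mathcal L_k(f_k,f_{k+1})\le\min_{g\in\mathcal Q_k}\mathcal L_k(g,f_{k+1})+\beta$ for all $k$. Return the smallest $f_0(x_0,\pi)$ among them. The true action values are kept, and by completeness every kept sequence has $\|f_k-\mathcal Tf_{k+1}\|^2\le4\beta$. Since

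$$V^\pi(r)-f_0(x_0,\pi)=\sum_k\mathbb E_\pi\big[(\mathcal Tf_{k+1}-f_k)(z_k)\big],$$

the width is at most $\sqrt{4L\beta\,\mathcal C(\pi)}$.

**(d)** Take $\mathcal R=\{0,1\}^Z$, and let $\Pi$ be the deterministic policies. Then $\mathcal K=[0,1]^Z$ and $d+\ln|\Pi|\le c|X||A|$.

Let $\beta=\ln(4n|X||A|/\delta)$, and let $N(z)$ count the visits to $z$. Use the smallest value over the standard $\ell_1$ confidence balls, of radius $\min\{2,c\sqrt{|X|\beta/N(z)}\}$ around the empirical transitions. By Chernoff's bound, with probability at least $1-\delta/2$, each $z$ has $N(z)\ge nq^{\pi_C}(z)/2$ or $nq^{\pi_C}(z)\le8\beta$. In both cases the radius is at most $c\sqrt{|X|\beta/(nq^{\pi_C}(z))}$. The simulation lemma and Cauchy–Schwarz give the width $cL\sqrt{L|X|\beta\,\mathcal D(\pi,\pi_C)/n}$.

Since $\mathcal C\le\mathcal D$, this proves the bound for deterministic comparators. Every occupancy measure is a mixture of deterministic ones, and both $R_T$ and $\mathcal D$ are affine in it. Jensen's inequality extends the bound to all policies. ∎

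## D Converse and Lower Bounds

### D.1 Proof of Theorem 5.1

For a run of the baseline algorithm, let $\bar p$ be the average probability that it puts on $\pi$. Over $n$ episodes, its regrets against the baseline and against $\pi$ are $n\bar p\,(v-V^\pi(r))$ and $n(1-\bar p)(V^\pi(r)-v)$. Write $K=K_M(\pi)$.

**(a)** Take $r,r'\in\mathcal K$ with $\|r-r'\|^2\le1/(16n)$ and $g:=V^\pi(r)-V^\pi(r')>0$. Let $v$ be the midpoint of the two values. All means lie in $[1/4,3/4]$, so the Kullback–Leibler divergence between the two laws of the data is at most $\frac{16}3n\|r-r'\|^2\le\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$.

The event $\{(1-\bar p)g\le2Kn^{\alpha-1}\}$ has probability at least $3/4$ under $r$, hence more than $1/4$ under $r'$. The event $\{\bar pg\le2K_0n^{\alpha-1}\}$ has probability at least $3/4$ under $r'$. The two events intersect, and adding their inequalities proves (a).

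**(b)** Split the data into $B=\lceil8\ln(2n|\Pi||\mathcal R|/\delta)\rceil$ batches of size $m=\lfloor n/B\rfloor$. If $m=0$, return $0$; the claimed width then exceeds $L$.

Otherwise, consider each $\pi\in\Pi$, $r\in\mathcal R$ and $v\in\{0,L/n,\dots,L\}$. Run the baseline algorithm on each batch, with Bernoulli rewards simulated from $r$. Say that a run *accepts* if $\bar p\ge1/2$, and that it *succeeds* if both regret bounds hold. By Hoeffding's inequality, with probability at least $1-2n|\Pi||\mathcal R|e^{-B/8}\ge1-\delta$, a strict majority of the runs succeeds for every triple $(\pi,r,v)$.

A successful run accepts only if $v\le V^\pi(r)+2K_0m^{\alpha-1}$. It must accept if $v<V^\pi(r)-2Km^{\alpha-1}$. Let $\hat v$ be the largest $v$ accepted by a strict majority, or $0$ if there is none. Then

$$V^\pi(r)-2Km^{\alpha-1}-L/n\ \le\ \hat v\ \le\ V^\pi(r)+2K_0m^{\alpha-1}.$$

Return $\underline V(\pi,r)=\max\{0,\hat v-2K_0m^{\alpha-1}\}$. Since $m\ge n/(2B)$, this proves (b).

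**The regret bound.** By (b) and $1-\alpha\le1/2$, the first term of Theorem 4.1 is $\tilde{\mathcal O}\big(\bar K(\pi^*)\sqrt{\ln(|\Pi||\mathcal R|)}\,T^\alpha\big)$. By (1) and (a), the second is at most $8\sqrt\kappa\,\bar K(\pi^*)T^\alpha$. Finally, $\kappa=\tilde{\mathcal O}(L\ln(|\Pi||\mathcal R|))$. ∎

### D.2 Proof of Theorem 5.2

Let the context be uniform on the $N$ shattered points, and let $f_0$ witness the shattering.

**The hull contains a cube.** Restricted to these points, $\mathrm{conv}(\mathcal F)$ contains $f_0+\gamma\theta$ for every $\theta\in\{\pm1\}^N$. Otherwise, some vector $\psi$ would strictly separate $\gamma\theta$ from the convex hull of the $2^N$ shattering functions minus $f_0$. But $\psi\cdot\gamma\theta\le\gamma\|\psi\|_1$, while the function for the sign pattern of $\psi$ has $\psi\cdot(f-f_0)\ge\gamma\|\psi\|_1$.

**Moment matching.** Let $T_k$ be the Chebyshev polynomial of degree $k$. By its classical extremal property, the uniform distance on $[k^{-2},1]$ from the constant $1$ to $\mathrm{span}\{u,\dots,u^k\}$ equals

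$$1\Big/T_k\Big(\frac{k^2+1}{k^2-1}\Big)\ge\Big(\frac{k-1}{k+1}\Big)^k\ge\frac19.$$

By the Hahn–Banach and Riesz representation theorems, there are a probability measure $\nu$ on $[k^{-2},1]$ and a function $\chi$ with values in $\{\pm1\}$ such that

$$\int\chi\,d\nu\ge\frac19,\qquad \int\chi(u)\,u^j\,d\nu(u)=0\quad\text{for }j=1,\dots,k. \tag{12}$$

**The random instance.** Let $a=k^2/C\le1/2$. Draw a uniform sign $\sigma$ and, independently, i.i.d. variables $u_x\sim\nu$. In context $x$, the colleague plays actions $1,2,3$ with probabilities $au_x$, $1-a$ and $a(1-u_x)$. It has coverage $C$.

Action 1 has mean reward $f_0(x)+\gamma\sigma\chi(u_x)$. This function lies in $\mathrm{conv}(\mathcal F)$, so the adversary can realize it by i.i.d. draws from $\mathcal F$. Observations are Bernoulli. We measure all values relative to that of $\pi^2$.

**The comparator's gain.** In each episode, the better of $\pi^1$ and $\pi^2$ gains on average

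$$\gamma\,\mathbb E\Big[\Big(\frac\sigma N\sum_x\chi(u_x)\Big)_+\Big]=\frac\gamma2\,\mathbb E\Big|\frac1N\sum_x\chi(u_x)\Big|\ge\frac{\gamma}{18}.$$

**The learner's gain.** Call a visit *informative* if the colleague plays action 1 or 3. Call a history *light* if no context has more than $k$ informative visits. Since $aT/N\le T^{-1/k}/72$, the history fails to be light with probability at most $N(aT/N)^{k+1}\le1/72$.

Consider a light history, and a context with $n_1$ visits to action 1 and $n_3$ visits to action 3. After integrating out $u_x$, its contribution to the likelihood given $\sigma$ is proportional to

$$\int u^{n_1}(1-u)^{n_3}\big(G_0+G_1\sigma\chi(u)\big)\,d\nu(u).$$

Here we wrote the likelihood of the observed rewards, which is a function of $\sigma\chi(u)\in\{\pm1\}$, in affine form. If $n_1=0$, then $G_1=0$. If $n_1\ge1$, the term in $\sigma$ vanishes by (12), because $n_1+n_3\le k$. So $\sigma$ remains uniform given any light history.

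If a context $x$ has had no informative visit, then $u_x$ is independent of $\sigma$ given the history. On a light history, the posterior mean of $\sigma\chi(u_x)$ is therefore zero, and the learner gains nothing in $x$. The expected fraction of the remaining contexts is at most $aT/N\le1/72$. The learner's expected gain per episode is thus at most $\gamma/72+\gamma/72=\gamma/36$.

The regret against the better comparator, averaged over the instance, is at least $\gamma T/36$. That comparator depends only on $(\sigma,u)$, so some fixed instance and comparator attain the bound. ∎

### D.3 Proof of Corollary 5.3

For the upper bounds, apply Theorem 4.1 with width zero, $\delta=1/T$ and $\mathcal C\le1+C$. The covering numbers of the reward class are at most those of $\mathcal F$.

**(a)** If $\mathrm{fat}_\gamma(\mathcal F)=\infty$ for some $\gamma$, Theorem 5.2 with $k=2$ gives linear regret. Otherwise, fix $J$. Then $d/T\to4^{-J}$, so

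$$\limsup_{T\to\infty}\ \mathrm{Reg}(\mathcal F,C,T)/T\le c\sqrt C\,J^{3/2}\,2^{-J}.$$

Now let $J\to\infty$.

For the other two parts, take $k=\lceil\ln T\rceil$. Since $T^{1/k}\le e$, Theorem 5.2 applies to any shattered set with at least $N=\lceil200k^2T/C\rceil$ points.

**(b)** Here $N=100T$, and so many points are shattered with $\gamma=\Omega(T^{-1/p})$. The upper bound follows from $d=\tilde{\mathcal O}(T^{1-2/p})$.

**(c)** Let $H$ be the smallest power of two with $mH\ge N$, so that $H\le2N/m$. Take $m$ blocks of $H$ contexts. Let $\mathcal F$ consist of the functions that equal $(1\pm h)/2$ on each block, where the sign and the row $h$ of an $H\times H$ Hadamard matrix are chosen separately for each block. Then $\ln|\mathcal F|=m\ln(2H)$.

For $\theta\in\{\pm1\}^H$, expand $\theta/\sqrt H$ in the Hadamard rows. The coefficients have Euclidean norm $1/\sqrt H$, hence $\ell_1$ norm at most one. So $\mathrm{conv}(\mathcal F)$ shatters all $mH$ points, with $f_0=1/2$ and $\gamma=1/(2\sqrt H)$. Theorem 5.2 gives regret $\Omega(\sqrt{CTm}/\ln T)$. The upper bound follows from $d\le1+\ln|\mathcal F|$. ∎
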